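\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Optimal Neighbor Disagreement of Memoryless Lipschitz\\ Consensus Algorithms under Disturbances of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely a memoryless Lipschitz consensus algorithm can keep neighboring nodes together when it knows neither the size of the disturbances nor the diameter $D$ of the network. The nodes are scalar, update synchronously on a fixed graph, and measure only state differences. Performance is the worst-case gain from bounded disturbances to the largest lag of a node behind a neighbor. On a path, this gain is at least a power of $D$ for linear averaging, for maximizing, and for max--min combinations with prescribed weights. We show that it becomes nearly logarithmic on every strongly connected digraph if each node moves toward its largest neighbor with a self-confidence that depends suitably on the lag. The attainable orders are characterized exactly. For nondecreasing $g$, a single anonymous, time-invariant, memoryless Lipschitz rule with gain $O(g(D))$ exists if and only if $\sum_j \big(2^j/g(2^{2^j})\big)^2<\infty$. Thus $\log D\,(\log\log D)^a$ is attainable exactly when $a>1/2$. If an upper bound $M$ on the diameter is known, the gain can be made $O(\log M)$, still with no knowledge of the disturbances. The upper bounds come from a dimension-free residual estimate for convex monotone maps that commute with the addition of constants and have a fixed point, a class containing both averaging and maximizing.
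\end{abstract}

\noindent{\bf Keywords:} Averaging algorithms, Max-consensus, Disturbance gain, Gradient clock synchronization

\section{Introduction}

Averaging and maximizing are the two basic ways for a network to reach agreement \cite{tsi,jad,cortes}. Much of their appeal is that a node needs no identifier, no memory and no information about the network. When the updates are persistently disturbed, exact agreement is lost, and nodes at distance $D$ can be driven apart by an amount proportional to $D$. For many purposes, however, it is the disagreement between \emph{neighbors} that matters. It is the spacing error in a vehicle string and the timing offset between communicating clocks, and it decides whether a link survives when communication has a limited range.

In control, the growth of such errors with the network size has been studied as coherence under stochastic noise \cite{bamieh} and as string stability, for which impossibility results cover nonlinear controllers as well \cite{farnam}. The sharpest worst-case results for first-order nodes come from gradient clock synchronization. Fan and Lynch \cite{fan} proved that the offset between neighbors must grow with $D$; see also \cite{meier}. An upper bound of order $\sqrt D$ was obtained in \cite{locher}, and Lenzen, Locher and Wattenhofer \cite{llw} identified $\log D$ as the optimal order on bidirectional graphs; see also \cite{kuhn}. These algorithms compare offsets with thresholds spaced according to an a priori error bound. Their guarantee is therefore proportional to the assumed error, however small the actual error is. Lenzen \cite{lenzen} recently emphasized this drawback and reduced it considerably, but his algorithm still has to know a bound on the variation of the errors, which multiplies the logarithmic term.

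To our knowledge, it has not been determined what can be achieved by a rule that is as uninformed as averaging and maximizing are. A natural place to look is between the two. Shi and Johansson \cite{shi} introduced a family in which each node combines its own state with the smallest and the largest state that it sees. They showed that the weight on its own state, its self-confidence, separates asymptotic from finite-time convergence, and they left the convergence rates open. Their weights may vary with time but not with the states.

In this paper, we let the self-confidence depend on the measured lag, and we show that this changes the order of the neighbor disagreement. We work with scalar nodes, synchronous updates, a fixed graph and relative measurements. On a path, every algorithm of \cite{shi} amplifies bounded disturbances by a factor of order at least $D^{1/2}$, and every linear averaging algorithm by at least $D^{1/3}$. In contrast, the rule
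$$
x_i(k+1)=x_i(k)+H\Big(\max_{j\in\mathcal N_i}x_j(k)-x_i(k)\Big),
$$
with one fixed increasing function $H$, keeps every node within $O\big(\rho\log D\,(\log\log D)^{a}\big)$ of its largest neighbor, for any chosen $a>1/2$. This holds on all strongly connected digraphs and for all disturbance levels $\rho$ at once. Our main result, Theorem \ref{thm:main}, is a series test for the orders of gain attainable by anonymous, time-invariant, memoryless Lipschitz rules. It shows that rules of the above form attain all of them, and that $a=1/2$ is impossible. The extra factor disappears if a polynomial upper bound on $D$ is known.

The mechanism is easiest to see on a path. Along a monotone profile, the gaps between consecutive nodes obey a discrete conservation law with flux $H$. A linear flux carries a large gap along with little spreading, whereas a curved flux disperses it. The corresponding regularizing effect is well known for conservation laws and Hamilton--Jacobi equations \cite{lax,cannarsa}. Since $\rho$ and $D$ are unknown, $H$ has to be curved at every scale. But the deviations of a Lipschitz function from linearity are square summable over the scales \cite{dorronsoro,jones}, and this constraint produces the series test.

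The paper proceeds as follows. Section 2 sets up the model and defines the gain. Section 3 gives lower bounds for the standard algorithms. Section 4 analyzes state-dependent self-confidence, and Section 5 proves its optimality. Section 6 contains two examples and Section 7 concludes.

\section{Problem Definition}

We describe in turn the graphs, the algorithms and the performance measure.

\subsection{Network}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed digraph with $n\geq2$ nodes. The neighbor set $\mathcal N_i$ consists of $i$ and all $j$ with $(j,i)\in\mathcal E$. If $\mathcal G$ is strongly connected, $d(i,j)$ denotes the length of a shortest directed path from $i$ to $j$, and the diameter is $\max_{i,j}d(i,j)$. We write $\mathcal P_D$ for the bidirectional path with nodes $0,1,\dots,D$, and call the differences $x_{i+1}-x_i$ on it \emph{gaps}.

Inequalities, minima and suprema of vectors are componentwise. A scalar added to a vector is added to each component.

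\subsection{Algorithm}

The states $x_i(k)\in\R$ evolve according to
\begin{align}\label{plant}
x_i(k+1)=x_i(k)+u_i(k)+w_i(k),\qquad |w_i(k)|\leq\rho ,
\end{align}
where the algorithm chooses $u_i(k)$, and the disturbance $w$ is arbitrary subject to its \emph{level} $\rho$. A \emph{linear averaging algorithm} has the form
\begin{align}\label{lin}
x(k+1)=A(k)x(k)+w(k),
\end{align}
with prescribed stochastic matrices satisfying $A_{ij}(k)=0$ for $j\notin\mathcal N_i$. The \emph{max--min algorithms} of \cite{shi} are
\begin{align}\label{sj}
x_i(k+1)=\eta_kx_i(k)+\alpha_k\min_{j\in\mathcal N_i}x_j(k)+(1-\eta_k-\alpha_k)\max_{j\in\mathcal N_i}x_j(k)+w_i(k),
\end{align}
with prescribed $\eta_k,\alpha_k\geq0$ and $\eta_k+\alpha_k\leq1$. Maximizing is the case $\eta_k=\alpha_k=0$. We shall optimize over the following class.

\begin{defn}[Static Rule]
A static rule is a sequence of symmetric Lipschitz functions $\varphi_d:\R^d\to\R$, $d\geq1$, with $\varphi_d(0)=0$. On every graph and at every time, a node $i$ with $d$ neighbors other than itself uses
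$u_i=\varphi_d\big((x_j-x_i)_{j\in\mathcal N_i\setminus\{i\}}\big)$.
\end{defn}

Our upper bounds use only properties that averaging and maximizing have in common.

\begin{defn}[Aggregation Map]
A map $S:\R^n\to\R^n$ is an aggregation map if it has a fixed point and satisfies the following conditions.
\begin{itemize}
\item[{\bf A1}] (Monotonicity) $x\leq y$ implies $S(x)\leq S(y)$.
\item[{\bf A2}] (Translation) $S(x+c)=S(x)+c$ for all $c\in\R$.
\item[{\bf A3}] (Convexity) Each component $S_i$ is convex.
\end{itemize}
\end{defn}

Examples are the \emph{maximizing map} $S_i(x)=\max_{j\in\mathcal N_i}x_j$ and the maps $S(x)=Ax$ with $A$ stochastic. The latter include the \emph{predecessor map} on the nodes $0,\dots,D$, given by $S_0(x)=x_0$ and $S_i(x)=x_{i-1}$ for $i\geq1$. All of these fix the origin.

We call $H:\R\to\R$ \emph{admissible} if $H(0)=0$ and all its difference quotients lie in $[1/4,3/4]$. The algorithm that we propose is
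\begin{align}\label{alg}
x_i(k+1)=x_i(k)+H\big(S_i(x(k))-x_i(k)\big)+w_i(k).
\end{align}

\begin{remark}
Let $s=S_i(x)-x_i\neq0$. The undisturbed update in (\ref{alg}) is $\eta x_i+(1-\eta)S_i(x)$ with $\eta=1-H(s)/s\in[1/4,3/4]$. For the maximizing map, (\ref{alg}) is thus (\ref{sj}) with $\alpha_k=0$ and a self-confidence computed from the node's own lag. It is the static rule $\varphi_d(y)=H(\max\{0,y_1,\dots,y_d\})$.
\end{remark}

\begin{remark}
Errors of size at most $\rho'$ in the measured differences $x_j-x_i$ change $S_i(x)-x_i$ by at most $\rho'$, by A1 and A2. All our upper bounds therefore cover measurement errors, with $\rho+\rho'$ in place of $\rho$.
\end{remark}

\subsection{Problem}

The global disagreement and the neighbor disagreement of a state are
$$
\Phi(x)=\max_ix_i-\min_ix_i,\qquad \Lambda(x)=\max_{i}\max_{j\in\mathcal N_i}(x_j-x_i).
$$
On a bidirectional graph, $\Lambda(x)$ is the largest value of $|x_i-x_j|$ over the links. On a digraph it is one-sided: it is the largest lag of a node behind a node that it hears. For the maximizing map, $\Lambda(x)$ equals the residual $\|S(x)-x\|_\infty$.

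\begin{defn}[Gain]
The gain $\Gamma(\mathcal G)$ of an algorithm on $\mathcal G$ is the supremum of $\Lambda(x(k))/\rho$ over all $\rho>0$, all disturbances of level $\rho$ and all $k\geq0$, where $x(0)=0$. We write $\Gamma_D=\Gamma(\mathcal P_D)$.
\end{defn}

Because of the supremum over $\rho$, an algorithm cannot be tuned to the disturbance level. A static rule cannot be tuned to the diameter either. The first time step alone shows that $\Gamma_D\geq2$ for all algorithms above. We ask how slowly the gain can grow with the diameter.

\section{Basic Impossibilities}

This section shows that the usual algorithms have at least polynomial gain, and that no distributed algorithm has less than logarithmic gain.

For a static rule we use the notation
\begin{align}\label{fF}
f(a,b)=\varphi_2(a,-b),\qquad F(p)=f(p,p).
\end{align}
An interior node of a path applies $u_i=f(x_{i+1}-x_i,x_i-x_{i-1})$, so $F(p)$ is the speed of a linear profile of slope $p$. We let $L\geq1$ be a Lipschitz constant of $f$ for the maximum norm. Then $F$ is $L$-Lipschitz and $F(0)=0$.

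\begin{thm}\label{thm:poly}
There is an absolute constant $c>0$ such that the following hold for all $D\geq4$.

(i) Every linear averaging algorithm (\ref{lin}) has $\Gamma_D\geq cD^{1/3}$.

(ii) Every max--min algorithm (\ref{sj}) has $\Gamma_D\geq cD^{1/2}$.

(iii) Every static rule for which $\varphi_2$ is odd, or which preserves the sum of the states on all paths in the absence of disturbances, has $\Gamma_D\geq cD/L$.
\end{thm}
{\it Proof.} (i) Assume that $\Gamma=\Gamma_D$ is finite. Let $P(k,l)=A(k-1)\cdots A(l)$, with $P(k,k)=I$. Choosing the worst signs for the disturbances gives
$$
\sum_{l=1}^k\big\|(e_{i+1}-e_i)^TP(k,l)\big\|_1\leq\Gamma .
$$
Right multiplication by a stochastic matrix does not increase the $\ell_1$ norm, so the term $l=1$ is the smallest. Regard row $i$ of $A(t)\cdots A(1)$ as a probability measure $\mu_i^t$. It is supported in $[i-t,i+t]$, and for every set $E$ of nodes,
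\begin{align}\label{tv}
|\mu_{i+1}^t(E)-\mu_i^t(E)|\leq\frac{\Gamma}{2(t+1)}.
\end{align}

Put $K=\lfloor D/4\rfloor$ and $t_0=\lceil8\Gamma^2\rceil\leq9\Gamma^2$. If $K<t_0$ we are done, so let $K\geq t_0$. For an integer $z\in[K,3K)$ define $q_t(i)=\mu_i^t(\{j:j>z\})$. We have $q_K(0)=0$ and $q_K(D)=1$, so (\ref{tv}) provides a node $i(z)$ with $|q_K(i(z))-1/2|\leq1/8$.

Start a Markov chain at $X_K=i(z)$ and draw $X_{t-1}$ from row $X_t$ of $A(t)$. Then $X_0$ has law $\mu^K_{i(z)}$, and $q_t(X_t)$ is a martingale as $t$ decreases. By (\ref{tv}), its step from $t$ to $t-1$ has conditional variance at most $\Gamma^2/(4t^2)$. Hence $q_{t_0}(X_{t_0})$ has variance at most $\Gamma^2/(4t_0)\leq1/32$. By Chebyshev's inequality it lies in $(0,1)$ with probability at least $3/4$. In that event $|X_{t_0}-z|\leq t_0$, and so
$$
\mu^K_{i(z)}\big([z-2t_0,z+2t_0]\big)\geq3/4 .
$$
Choose at least $2K/(5t_0)$ values of $z$ spaced $5t_0$ apart. Their windows are disjoint, so by (\ref{tv}) the nodes $i(z)$ are at least $(K+1)/\Gamma$ apart. There are thus at most $1+4\Gamma\leq5\Gamma$ of them, which gives $2K\leq225\,\Gamma^3$.

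(ii) While the gaps $y_i=x_{i+1}-x_i$ are nonnegative, the undisturbed update is
$$
y_i(k+1)=\eta_ky_i(k)+\alpha_ky_{i-1}(k)+(1-\eta_k-\alpha_k)y_{i+1}(k),\qquad y_{-1}=y_D=0 .
$$
At each time the disturbance can add $2\rho$ to one gap of its choice, and all gaps stay nonnegative. Let $K=\lfloor D/2\rfloor$. For $1\leq t\leq K$, the coefficients of the gaps $y_j(t)$ in $y_K(K)$ form the law of a sum of fewer than $K$ independent variables with values in $\{-1,0,1\}$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $5\sqrt K$ integers. So some coefficient is at least $3/(20\sqrt K)$. Choosing that gap for each $t$ yields $y_K(K)\geq\frac3{10}\rho\sqrt K$.

(iii) If $\varphi_2$ is odd, its symmetry gives $F=0$. If the sum is preserved, the state $x_i=pi$ gives $(D-1)F(p)+\varphi_1(p)+\varphi_1(-p)=0$ for every $D$, and again $F=0$. Hence $|f(a,b)|\leq L|a-b|$. Let $\psi$ be a state with gaps $\psi_{i+1}-\psi_i=\min\{i,D-1-i\}\rho/(2L)$. At the states $\lambda\psi$, $0\leq\lambda\leq1$, we have $|u_i|\leq\rho/2$ for all $i$. The disturbance can cancel $u$ and use the remaining $\rho/2$ to raise $\lambda$ from $0$ to $1$ in finitely many steps. \hfill$\square$

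\medskip
Call an algorithm on $\mathcal P_D$ \emph{local} if $u_i(k)$ is a function of the differences $x_j(l)-x_{j'}(l)$ with $l\leq k$ and with $j,j'$ within distance $k-l+1$ of $i$. The function may depend on $i$, $k$ and $D$. This allows unlimited memory and unlimited messages that travel one hop per step. The next theorem serves as a benchmark. It adapts the known argument of \cite{fan,meier,llw} to the model (\ref{plant}).

\begin{thm}\label{thm:log}
For $D\geq2$, every local algorithm has $\Gamma_D\geq(\lfloor\log_2D\rfloor-1)/2$.
\end{thm}
{\it Proof.} Let $m=\lfloor\log_2D\rfloor$ and $K=2^m$. For $r=m,\dots,1$ we construct a disturbance that vanishes from time $K-2^{r-1}$ on, and a node $i$, such that
$$
|x_{i+2^r}(K)-x_i(K)|\geq2^r(m-r)\rho/2 .
$$
The case $r=m$ is trivial. Given the construction for some $r\geq2$, put $c=i+2^{r-1}$ and $l_0=K-2^{r-1}$. At the $2^{r-2}$ times starting with $l_0$, apply $+\rho$ to the nodes $j>c$ and $-\rho$ to the others, or the reverse.

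By induction on $k>l_0$, the nodes $j\geq c+(k-l_0)$ and the nodes $j\leq c+1-(k-l_0)$ are displaced at time $k$ by exactly the sum of their added disturbances. Indeed, all differences available to them so far are unchanged. With the right choice of sign, $|x_{i+2^r}(K)-x_i(K)|$ therefore grows by $2^r\rho/2$. One half of the interval $[i,i+2^r]$ then serves for $r-1$. The case $r=1$ proves the theorem. \hfill$\square$

\section{State-dependent Self-confidence}

We now analyze Algorithm (\ref{alg}). A \emph{growth function} is a nondecreasing map $g:\{1,2,\dots\}\to[1,\infty)$. The relevant condition on $g$ is
\begin{align}\label{test}
\sum_{j=0}^\infty\bigg(\frac{2^j}{g\big(2^{2^j}\big)}\bigg)^2<\infty .
\end{align}

\subsection{Residual and Gain Bounds}

The first estimate involves neither the graph nor the number of nodes.

\begin{thm}\label{thm:res}
(i) Let the growth function $g$ satisfy (\ref{test}). There are an admissible $H$ and a constant $C$, both depending only on $g$, with the following property. For every aggregation map $S$ with fixed point $x^\ast$, every $x(0)$ and every disturbance of level $\rho\geq0$, Algorithm (\ref{alg}) satisfies
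\begin{align}\label{res}
\|S(x(k))-x(k)\|_\infty\leq C\,g(k)\Big(\rho+\frac{\Phi(x(0)-x^\ast)}{k}\Big)
\end{align}
for all $k\geq1$.

(ii) For every integer $M\geq2$ there is an admissible $H$, depending only on $M$, for which the same statement holds for $1\leq k\leq M$, with $g\equiv\log_2M$ and an absolute constant $C$.
\end{thm}

On a network of diameter $D$, only the last $D$ steps matter, and the bound becomes uniform in time.

\begin{thm}\label{thm:net}
Let $S$ be the maximizing map of a strongly connected digraph $\mathcal G$ of diameter $D$, or the predecessor map on $D+1$ nodes. Let $H$, $g$ and $C$ be as in Theorem \ref{thm:res}(i), or as in Theorem \ref{thm:res}(ii) with $M\geq D$. Then, for every $x(0)$ and every disturbance of level $\rho\geq0$,
\begin{align}
\Phi(x(k))&\leq32D\rho+2^{-\lfloor k/(8D)\rfloor}\Phi(x(0)), &&k\geq0,\label{glob}\\
\|S(x(k))-x(k)\|_\infty&\leq C\,g(D)\Big(33\rho+2^{2-k/(8D)}\,\frac{\Phi(x(0))}{D}\Big), &&k\geq D.\label{loc}
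\end{align}
If $x(0)=0$, the residual is at most $33\,C\,g(D)\rho$ at all times. In particular, for the maximizing map, $\Gamma(\mathcal G)\leq33\,C\,g(D)$.
\end{thm}

For the maximizing map with $\rho=0$, the largest state never changes. By (\ref{glob}) the algorithm then computes the maximum, halving the error every $8D$ steps. For the predecessor map, (\ref{loc}) bounds the spacing errors $|x_{i-1}-x_i|$ of a string in which each node sees only the node ahead. By Theorem \ref{thm:log}, the gain $O(\log M)$ is optimal on paths, even among algorithms with memory and communication, whenever $M$ is at most a fixed power of $D$.

\begin{remark}
The clock synchronization results \cite{llw,kuhn,lenzen} cover features that (\ref{plant}) does not, such as continuous time and bounded clock rates. They also treat drift and measurement error separately, which gives a larger base of the logarithm when the drift is small. We do not improve on them in these respects. The new features of Theorem \ref{thm:net} are that no error bound is known to the nodes, that the guarantee is proportional to the actual error, and that a node uses only its largest neighbor, so that links may be directed.
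\end{remark}

\subsection{Basic Lemmas}

Define the \emph{bend} of $H$ on an interval by
$$
J_H[a,b]=\frac{H(a)+H(b)}2-H\Big(\frac{a+b}2\Big).
$$
Intervals are called non-overlapping if their interiors are disjoint. The first lemma shows that each interval with a large enough bend halves the distance from the state to a vector with small residual. An induction over slope levels of this kind is used in \cite{llw,kuhn}. There the decrease comes from switching between a fast and a slow mode according to both the largest and the smallest neighbor. Here it comes from the bend.

\begin{lem}\label{lem:core}
Consider (\ref{alg}) with an admissible $H$ and an aggregation map $S$ with fixed point $x^\ast$. Fix $k\geq1$, put $m=\lfloor\log_2k\rfloor$ and $\eps=\rho+\Phi(x(0)-x^\ast)/k$, and assume $\eps>0$. Suppose that each of $[0,P]$ and $[-P,0]$ contains $m+1$ non-overlapping intervals with bend at least $6\eps$. Then
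$$
\|S(x(k))-x(k)\|_\infty\leq P+4\eps .
$$
\end{lem}
{\it Proof.} Let $T(x)=x+H(S(x)-x)$, with $H$ applied componentwise. Since $H$ is nondecreasing and $1$-Lipschitz, $T$ is monotone. It commutes with the addition of constants and fixes $x^\ast$. Therefore
\begin{align}\label{B0}
\Phi(x(t)-x^\ast)\leq\Phi(x(0)-x^\ast)+2\rho t\leq B_0:=2k\eps,\qquad0\leq t\leq k .
\end{align}
Set $B_l=2^{-l}B_0$, $t_0=0$ and $t_l=t_{l-1}+\lceil B_l/(4\eps)\rceil$. Then $t_m\leq k/2+m\leq k$ and $B_m\leq4\eps$. We bound $S(x(k))-x(k)$ from above and from below separately.

\medskip
\noindent{\it Upper bound.} List the intervals in $[0,P]$ from left to right as $[a_l,b_l]$, $l=0,\dots,m$, with midpoints $p_l$.

\smallskip
\noindent{\it Claim 1.} For $0\leq l\leq m$ and $t_l\leq t\leq k$, there is a vector $v$ with $S(v)\leq v+p_l$ and $v\leq x(t)\leq v+B_l$.
\smallskip

For $l=0$, a translate of $x^\ast$ works by (\ref{B0}). Assume the claim for $l-1$, and let $v(t)$ be the vectors it provides. Abbreviate $a=a_l$, $b=b_l$, $p=p_l$, $q=p_{l-1}$, $B=B_{l-1}$ and $t_\ast=t_{l-1}$. For $r\in\{a,b\}$ define
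\begin{align}\label{track}
v^r(t_\ast)=v(t_\ast),\qquad v^r(t+1)=\min\big\{v^r(t)+H(r)-\rho,\ x(t+1)\big\}.
\end{align}
Clearly $v^r(t)\leq x(t)$. We show that, for $t_\ast\leq t\leq k$,
\begin{align}\label{two}
S(v^r(t))\leq v^r(t)+r\qquad\mbox{and}\qquad x(t)\leq v^r(t)+B .
\end{align}

The first inequality holds at $t_\ast$ because $q\leq r$. Suppose that it holds for $y=v^r(t)$. Since $H(s)\geq H(r)-r+s$ for $s\leq r$,
$$
x(t+1)\geq T(y)-\rho\geq S(y)+H(r)-\rho-r .
$$
The vector $y+H(r)-\rho$ has the same lower bound. Hence $v^r(t+1)+r\geq S(y)+H(r)-\rho\geq S(v^r(t+1))$, where the last step uses A1, A2 and (\ref{track}).

For the second inequality, note that $T(v(t'))\leq v(t')+H(q)$. By monotonicity of $T$,
\begin{align}\label{grow}
x(t)\leq v(t')+B+(t-t')\big(H(q)+\rho\big),\qquad t_\ast\leq t'\leq t\leq k .
\end{align}
Moreover $H(r)-H(q)\geq H(b_{l-1})-H(q)\geq2J_H[a_{l-1},b_{l-1}]\geq2\rho$, so (\ref{grow}) remains true with $H(r)-\rho$ in place of $H(q)+\rho$. By (\ref{track}), $v^r(t)$ is the minimum of $v(t_\ast)+(t-t_\ast)(H(r)-\rho)$ and of the vectors $x(t')+(t-t')(H(r)-\rho)$ with $t_\ast<t'\leq t$. Since $v(t')\leq x(t')$, each of these is at least $x(t)-B$. This proves (\ref{two}).

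Now let $\bar v=(v^a+v^b)/2$ and $\Theta(t)=\max_i\big(x_i(t)-\bar v_i(t)\big)$. By A3 and (\ref{two}), $S(\bar v(t))\leq\bar v(t)+p$. Consequently
$$
x(t+1)\leq T(\bar v(t))+\Theta(t)+\rho\leq\bar v(t)+H(p)+\Theta(t)+\rho .
$$
Fix a node $i$. If $v_i^r(t+1)=x_i(t+1)$ for $r=a$ or $r=b$, then (\ref{two}) gives $x_i(t+1)-\bar v_i(t+1)\leq B/2$. Otherwise $\bar v_i(t+1)=\bar v_i(t)+\frac12(H(a)+H(b))-\rho$, and so $x_i(t+1)-\bar v_i(t+1)\leq\Theta(t)+2\rho-J_H[a,b]$. Thus
\begin{align}\label{halve}
\Theta(t+1)\leq\max\{B/2,\ \Theta(t)-4\eps\}.
\end{align}
As $\Theta(t_\ast)\leq B$, we get $\Theta(t)\leq B/2=B_l$ for $t_l\leq t\leq k$. The vector $\bar v(t)$ proves Claim 1 for $l$.

Taking $l=m$ and $t=k$, we obtain $S(x(k))\leq S(v)+B_m\leq x(k)+P+4\eps$.

\medskip
\noindent{\it Lower bound.} Now list $m$ of the intervals in $[-P,0]$ from right to left as $[a_l,b_l]$, $l=1,\dots,m$, and put $a_0=0$. For $r\leq0$ let
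$$
z^r(t)=\sup\{z:\ z\leq x(t),\ S(z)\geq z+r\}.
$$
The set contains a translate of $x^\ast$, and by A1 it contains its supremum. The vector $z^r(t)$ is nonincreasing in $r$, and it has two further properties. First,
\begin{align}\label{tight}
z_i^r(t)<x_i(t)\quad\mbox{implies}\quad S_i(z^r(t))=z_i^r(t)+r,
\end{align}
since otherwise component $i$ could be raised slightly without leaving the set. Second, $x(t+1)\geq T(z^r(t))-\rho\geq z^r(t)+H(r)-\rho$, and so by A2
\begin{align}\label{zstep}
z^r(t+1)\geq z^r(t)+H(r)-\rho .
\end{align}

\noindent{\it Claim 2.} For $0\leq l\leq m$ and $t_l\leq t\leq k$, we have $x(t)\leq z^{a_l}(t)+B_l$.
\smallskip

The case $l=0$ follows from (\ref{B0}). Assume the claim for $l-1$, and write $a=a_l$, $b=b_l$, $p=(a+b)/2$ and $B=B_{l-1}$. Since $a<b\leq a_{l-1}$, both $z^a(t)$ and $z^b(t)$ are at least $x(t)-B$ for $t_{l-1}\leq t\leq k$. Let $\bar z=(z^a+z^b)/2$ and $\Theta(t)=\max_i\big(x_i(t)-\bar z_i(t)\big)$. With $y=\bar z(t+1)$, inequality (\ref{zstep}) gives
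$$
x(t)\leq y+c,\qquad c=\Theta(t)+\rho-\tfrac12\big(H(a)+H(b)\big).
$$
If $z^r_i(t+1)=x_i(t+1)$ for $r=a$ or $r=b$, then $x_i(t+1)-y_i\leq B/2$. Otherwise (\ref{tight}) and A3 give $S_i(y)\leq y_i+p$, whence
$$
x_i(t+1)\leq T_i(y)+c+\rho\leq y_i+\Theta(t)+2\rho-J_H[a,b].
$$
So (\ref{halve}) holds again, and Claim 2 for $l$ follows because $z^a\geq\bar z$.

Finally, $S(x(k))\geq S(z^{a_m}(k))\geq z^{a_m}(k)-P\geq x(k)-P-4\eps$. \hfill$\square$

\medskip
The second lemma supplies such intervals at all scales. The derivative of $H$ will be the limit of a stopped dyadic martingale.

\begin{lem}\label{lem:H}
Let $\beta_0,\beta_1,\dots\geq0$ satisfy $\sum_j\beta_j^2\leq2^{-7}$. There is an admissible $H$ with the following property. For every $j$ with $\beta_j>0$ and every $\gamma>0$, each of $[0,P]$ and $[-P,0]$, where $P=2^{j+8}\gamma/\beta_j$, contains $3\cdot2^j$ non-overlapping intervals with bend at least $\gamma$.
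\end{lem}
{\it Proof.} We define functions $h_j$ on $[1,2)$, with $h_j$ constant on each dyadic interval of length $2^{-j}$. Let $h_0=1/2$. Call a dyadic interval of length $2^{-j}$ \emph{active} if $|h_j-1/2|\leq1/8$ on it. On an active interval, let $h_{j+1}=h_j-\beta_j$ on the left half and $h_{j+1}=h_j+\beta_j$ on the right half. Elsewhere let $h_{j+1}=h_j$.

Since $\beta_j\leq1/8$, all $h_j$ take values in $[1/4,3/4]$. The increments $h_{j+1}-h_j$ are orthogonal. Hence $h_j$ converges in $L^2$ to some $h$, and $\int_1^2(h_j-1/2)^2\leq2^{-7}$. By Chebyshev's inequality, at least half of the $2^j$ intervals of length $2^{-j}$ are active.

Extend $h$ to $(0,\infty)$ by $h(2s)=h(s)$, and set
$$
H(s)=\int_0^sh,\qquad H(-s)=H(s)-s\qquad(s\geq0).
$$
This function is admissible, and $J_H[-b,-a]=J_H[a,b]$. On each half of an active interval of length $2^{-j}$, the functions $h$ and $h_{j+1}$ have the same mean. The bend of that interval is therefore $2^{-j-1}\beta_j$. Dilating the interval by an integer power of two multiplies its bend by the same factor.

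Let $R$ be the least integer power of two with $R\geq2^{j+1}\gamma/\beta_j$. Each of the six intervals $[R,2R],\dots,[32R,64R]$ contains at least $2^{j-1}$ non-overlapping intervals with bend at least $\gamma$, and $64R\leq P$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:res}}

Let $\eps$ be as in Lemma \ref{lem:core}. If $\eps=0$, the state stays at a fixed point of $S$, so assume $\eps>0$. Take $H$ from Lemma \ref{lem:H} and $\gamma=6\eps$. If $\beta_j>0$ and $k\leq2^{2^{j+1}}$, then $\lfloor\log_2k\rfloor+1\leq3\cdot2^j$, and Lemma \ref{lem:core} gives
\begin{align}\label{comb}
\|S(x(k))-x(k)\|_\infty\leq\frac{2^{j+11}}{\beta_j}\,\eps .
\end{align}

For (i), choose $\beta_j=\kappa2^j/g(2^{2^j})$. By (\ref{test}) we can fix $\kappa>0$ so that $\sum_j\beta_j^2\leq2^{-7}$. For $k\geq2$, pick $j$ with $2^{2^j}\leq k\leq2^{2^{j+1}}$. The right side of (\ref{comb}) is then at most $2^{11}\kappa^{-1}g(k)\eps$. For $k=1$, use $j=0$ and enlarge the constant by the factor $g(2)$.

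For (ii), pick $j$ with $2^{2^j}\leq M\leq2^{2^{j+1}}$. Put $\beta_j=1/12$ and set all other terms of the sequence to zero. Since $2^j\leq\log_2M$, the claim follows from (\ref{comb}). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:net}}

We first show that $8D$ undisturbed steps halve $\Phi$. Let $\pi_l(t)$ be the probability that a binomial variable with parameters $t$ and $1/4$ is less than $l$. It is nondecreasing in $l$, with $\pi_0=0$, and for $l\geq1$
$$
\pi_l(0)=1,\qquad\pi_l(t+1)=\tfrac34\pi_l(t)+\tfrac14\pi_{l-1}(t).
$$
Chebyshev's inequality gives $\pi_D(8D)\leq\frac{3D/2}{(D+1)^2}\leq\frac12$.

Let $y(t)$ be an undisturbed solution whose initial minimum and maximum are $y^-$ and $y^+$. It stays in $[y^-,y^+]^n$. We use the monotonicity of $T$, together with $H(s)\geq s/4$ for $s\geq0$ and $H(s)\leq s/4$ for $s\leq0$. For the maximizing map, choose $i_0$ with $y_{i_0}(0)=y^+$. Every other node has a neighbor one step closer to $i_0$, so induction on $t$ yields
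$$
y_i(t)\geq y^+-(y^+-y^-)\,\pi_{d(i_0,i)}(t).
$$
For the predecessor map, $y_0(t)$ is a constant $c$, and the same induction yields
$$
c-(c-y^-)\pi_i(t)\leq y_i(t)\leq c+(y^+-c)\pi_i(t).
$$
In both cases $\Phi(y(8D))\leq\Phi(y(0))/2$.

The map $T$ is nonexpansive in the maximum norm. After $t$ steps, a disturbed solution is therefore within $\rho t$ of the undisturbed one with the same start. Thus $\Phi(x(k+8D))\leq\Phi(x(k))/2+16D\rho$, while $\Phi(x(k))\leq\Phi(x(0))+16D\rho$ for $k<8D$. This proves (\ref{glob}).

Applying (\ref{res}) with $x^\ast=0$ to the $D$ steps starting at time $k-D$, and inserting (\ref{glob}), gives (\ref{loc}). If $x(0)=0$, the times $1\leq k<D$ are covered by (\ref{res}) directly. \hfill$\square$

\section{The Optimal Gain of Static Rules}

Condition (\ref{test}) arose from one particular construction. We now show that every static rule is subject to it.

\subsection{A Series Test}

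\begin{thm}\label{thm:nec}
The gains of every static rule on paths satisfy
$$
\sum_{j=0}^\infty\bigg(\frac{2^j}{\Gamma_{2^{2^j}}}\bigg)^2<\infty ,
$$
where a term with infinite gain is read as zero.
\end{thm}

Together with Section 4, this gives the main result.

\begin{thm}\label{thm:main}
For a growth function $g$, the following are equivalent.

(i) There are a static rule and a constant $C$ such that $\Gamma_D\leq Cg(D)$ for all $D$.

(ii) There are an admissible $H$ and a constant $C$ such that Algorithm (\ref{alg}) with the maximizing map has $\Gamma(\mathcal G)\leq Cg(D)$ on every strongly connected digraph $\mathcal G$, where $D$ is the diameter of $\mathcal G$.

(iii) The series (\ref{test}) converges.
\end{thm}
{\it Proof.} Theorem \ref{thm:nec} shows that (i) implies (iii), and Theorem \ref{thm:net} shows that (iii) implies (ii). The algorithm in (ii) is a static rule, so (ii) implies (i). \hfill$\square$

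\medskip
The choice $g(k)=\log_2(2k)\,\big(\log_2\log_2(4k)\big)^a$ satisfies (\ref{test}) exactly when $a>1/2$.

\begin{coro}
(i) For every $a>1/2$, there is a static rule whose gain on strongly connected digraphs of diameter $D$ is $O\big(\log D\,(\log\log D)^a\big)$ as $D\to\infty$.

(ii) Every static rule has
$\displaystyle\limsup_{D\to\infty}\frac{\Gamma_D}{\log D\,\sqrt{\log\log D}}=\infty$.
\end{coro}

It remains to prove Theorem \ref{thm:nec}.

\subsection{Basic Lemmas}

Fix a static rule, with $f$, $F$ and $L$ as in (\ref{fF}). For a compact interval $I$, let $e(I)$ be the least uniform distance on $I$ from $F$ to an affine function.

Given $\rho\in(0,1]$, we cut the slopes into pieces on which $F$ is nearly affine. Let $p_0=0$. For $m\geq1$, let $\delta_m$ be the largest number in $(0,1]$ for which
$$
I_m=[p_{m-1},\,p_{m-1}+2\delta_m]\quad\mbox{satisfies}\quad e(I_m)\leq\rho,
$$
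and put $p_m=p_{m-1}+\delta_m$. Note that we advance by only half of $I_m$. Approximation by a constant shows that $\delta_m\geq\rho/L$. Let $N(\rho)$ be the first $m$ with $p_m\geq1$.

The next lemma says that the disturbance can raise the slope across one piece at the cost of a constant factor in length.

\begin{lem}\label{lem:steep}
Let $C_1=L^2+L+4$. If $D\geq16L\cdot16^{N(\rho)}\rho^{-2}$, then $\Gamma_D\geq1/(C_1\rho)$.
\end{lem}
{\it Proof.} Write $N=N(\rho)$, so that $1\leq p_N<2$. Let $\tilde F$ be the piecewise linear interpolant of $F$ at $p_0,\dots,p_N$, and let $c_m\in[-L,L]$ be its slope on $[p_{m-1},p_m]$. Since $e(I_m)\leq\rho$, we have $|F-\tilde F|\leq2\rho$ on $[0,p_N]$. We also have
\begin{align}\label{graded}
\delta_{m+1}\geq\delta_m/2,\qquad|c_{m+1}-c_m|\leq10\rho/\delta_m\qquad(1\leq m<N).
\end{align}
The first inequality holds because $[p_m,p_m+\delta_m]\subseteq I_m$. For the second, let $\lambda_m$ be the slope of a best affine approximation on $I_m$. Then $|c_m-\lambda_m|\leq2\rho/\delta_m$ and $|c_{m+1}-\lambda_{m+1}|\leq4\rho/\delta_m$. The two approximations differ by at most $2\rho$ on $[p_m,p_m+\delta_m]$, so $|\lambda_{m+1}-\lambda_m|\leq4\rho/\delta_m$.

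\medskip
\noindent{\it The trajectory.} Let $\tau_m=16^{N-m}\lceil\rho^{-2}\rceil$ for $0\leq m\leq N$. Shift time so that it runs from $-\tau_0$ to $-\tau_N$, and label the nodes $-\lfloor D/2\rfloor,\dots,\lceil D/2\rceil$. For $1\leq m\leq N$, let $r_m(t)$ vanish for $t\leq-\tau_{m-1}$, grow with slope $\rho/\delta_m$ until time $-\tau_m$, and then remain at the value
$$
R_m=15\rho\tau_m/\delta_m .
$$
Let $\sigma$ be a primitive of $\sigma'(z)=\min\{1,\max\{0,\rho z\}\}$, and define
$$
U(z,t)=\sum_{m=1}^N\delta_m\Big[\sigma\big(z+c_mt+r_m(t)\big)-\sigma\big(z+c_mt-r_m(t)\big)\Big].
$$
Then $U(\cdot,-\tau_0)=0$ and $\partial_zU=\sum_m\delta_m\theta_m$, where
$$
\theta_m(z,t)=\sigma'\big(z+c_mt+r_m(t)\big)-\sigma'\big(z+c_mt-r_m(t)\big).
$$
Each $\theta_m$ takes values in $[0,1]$. It is $\rho$-Lipschitz in $z$, being a difference of two nondecreasing $\rho$-Lipschitz functions. It equals $1$ if $|z+c_mt|\leq r_m(t)-1/\rho$, and it equals $0$ if $r_m(t)=0$ or $|z+c_mt|\geq r_m(t)+1/\rho$.

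\smallskip
\noindent{\it Claim.} If $\theta_{m+1}(z,t)>0$, then $\theta_m(z,t)=1$.
\smallskip

The hypothesis forces $-\tau_m<t<0$, so $r_m(t)=R_m$. Put $\omega=\rho\tau_m/\delta_m$, and note that $\omega\geq1/\rho$. By (\ref{graded}),
$$
|z+c_mt|\leq R_{m+1}+1/\rho+|c_{m+1}-c_m|\tau_m\leq2\omega+\omega+10\omega\leq R_m-1/\rho ,
$$
which proves the claim.

The sequence $\theta_1,\dots,\theta_N$ thus consists of ones, then at most one fractional entry, then zeros. Since $F(0)=0$, it follows that
\begin{align}\label{hj}
\sum_mc_m\delta_m\theta_m=\tilde F(\partial_zU).
\end{align}
The claim also shows that $\partial_zU$ vanishes for $|z|\geq L\tau_0+R_1+1/\rho$, and this number is at most $3L\tau_0$. As $D\geq8L\tau_0$, the profile is always flat on the first and the last link.

\medskip
\noindent{\it The disturbance.} We check that $x_i(t)=U(i,t)$ solves (\ref{plant}) with a disturbance of level $C_1\rho$. Fix $i$ and $t$, and let $p=\partial_zU(i,t)$. Advancing time by one step with the radii $r_m$ frozen changes $U(i,t)$ by
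$$
\sum_m\delta_m\int_0^{c_m}\theta_m(i+y,t)\,dy .
$$
By (\ref{hj}) and $\sum_m\delta_m<2$, this is within $L^2\rho$ of $\tilde F(p)$. During the step one radius $r_m$ grows by $\rho/\delta_m$, which changes $U$ by at most $2\rho$. Hence
$$
|x_i(t+1)-x_i(t)-F(p)|\leq(L^2+4)\rho .
$$
Since $\partial_zU$ is $2\rho$-Lipschitz in $z$, both gaps at an interior node $i$ are within $\rho$ of $p$, and so $|u_i(t)-F(p)|\leq L\rho$. At an end node, $u_i(t)=0=F(p)$. The required disturbance is therefore at most $C_1\rho$.

At time $-\tau_N$ we have $\theta_N=1$, and hence $\partial_zU=p_N\geq1$, on an interval of length $2(R_N-1/\rho)\geq28$. Some gap is then at least $1$. \hfill$\square$

\medskip
The last lemma limits how often $N(\rho)$ can be large. Estimate (\ref{carleson}) in its proof is a one-dimensional case of the square function estimates of Dorronsoro and Jones \cite{dorronsoro,jones}, and the shifted dyadic grid is a standard device. We include the short argument.

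\begin{lem}\label{lem:count}
There are numbers $\xi_0,\xi_1,\dots\geq0$ with $\sum_j\xi_j<\infty$ such that, for all $j\geq0$ and $\rho\in(0,1]$,
$$
N(\rho)\geq2^{j+3}\quad\mbox{implies}\quad(2^j\rho)^2\leq\xi_j .
$$
\end{lem}
{\it Proof.} Let $\mathcal D_i$ consist of the intervals obtained by cutting each of $[0,1]$, $[-\frac23,\frac13]$ and $[\frac13,\frac43]$ into $2^i$ equal closed parts. Put $E_i=2^i\sum_{Q\in\mathcal D_i}e(Q)^2$. We first show that
\begin{align}\label{carleson}
\sum_{i\geq0}E_i\leq12L^2 .
\end{align}
Consider the dyadic subintervals $Q$ of one of the three unit intervals. The numbers $2|Q|^{-1/2}J_F(Q)$ are Haar coefficients of $F'$, so Bessel's inequality gives $\sum_QJ_F(Q)^2/|Q|\leq L^2/4$. Let $\mathcal C_r(Q)$ be the set of the $2^r$ equal parts of $Q$. Successive piecewise linear interpolation shows that $e(Q)\leq\sum_{r\geq0}\max_{Q'\in\mathcal C_r(Q)}|J_F(Q')|$. By the Cauchy--Schwarz inequality and $\sum_r2^{-r/2}\leq4$,
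$$
\frac{e(Q)^2}{|Q|}\leq4\sum_{r\geq0}2^{-r/2}\sum_{Q'\in\mathcal C_r(Q)}\frac{J_F(Q')^2}{|Q'|}.
$$
For given $Q'$ and $r$, there is at most one $Q$ with $Q'\in\mathcal C_r(Q)$. Summing over $Q$ thus gives at most $4L^2$ for each unit interval, which proves (\ref{carleson}).

Now consider the indices $m<N(\rho)$. The sum of their $\delta_m$ is less than $1$. In particular $\delta_m<1$, so $e(I_m)=\rho$ by maximality and continuity. At most $6\cdot2^j$ of these indices have $\delta_m\geq2^{-j}/6$. Each of the others satisfies $2^{-i}/12\leq\delta_m<2^{-i}/6$ for some $i\geq j$.

The grids $2^{-i}\mathbb Z$ and $\frac13+2^{-i}\mathbb Z$ are at distance $2^{-i}/3$ from each other, so such an $I_m$ misses one of them. As $I_m$ starts in $[0,1)$, it lies in some $Q\in\mathcal D_i$, and then $e(Q)\geq\rho$. There are at most $2^{-i}E_i/\rho^2$ such intervals $Q$. Each serves at most $12$ indices, because the intervals $[p_{m-1},p_m]$ do not overlap. Hence
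$$
N(\rho)-1\leq6\cdot2^j+\frac{12}{\rho^2}\sum_{i\geq j}2^{-i}E_i .
$$
If $N(\rho)\geq2^{j+3}$, the last term is at least $2^j$. So $\xi_j=12\sum_{i\geq j}2^{j-i}E_i$ has the required property, and it is summable by (\ref{carleson}). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:nec}}

Write $G_j=\Gamma_{2^{2^j}}\geq2$. The indices with $G_j\geq4^j$ contribute at most $\sum_j4^{-j}$ to the series. For any other $j$, let $\rho=1/(2C_1G_j)$. The conclusion of Lemma \ref{lem:steep} for $D=2^{2^j}$ would read $G_j\geq2G_j$, so its hypothesis fails:
$$
2^{2^j}<16L\cdot16^{N(\rho)}\,(2C_14^j)^2 .
$$
Taking logarithms gives $2^j<4N(\rho)+4j+C_2$, where $C_2$ depends only on $L$. For all sufficiently large such $j$ we therefore have $N(\rho)\geq2^{j-3}$. Lemma \ref{lem:count}, applied with $j-6$, then yields
$$
\Big(\frac{2^j}{G_j}\Big)^2=(128\,C_1)^2\,(2^{j-6}\rho)^2\leq(128\,C_1)^2\,\xi_{j-6}.
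$$
The right side is summable. \hfill$\square$

\section{Examples}

We close with two examples that can be worked out by hand.

\medskip
\noindent{\bf Example 1.} The function of Lemma \ref{lem:H} is irregular. If a squared logarithm is acceptable, one can use
\begin{align}\label{sine}
H(s)=s\Big(\frac12+\frac16\sin\ln|s|\Big),\qquad H(0)=0 .
\end{align}
With $\vartheta=\ln|s|$ we have $H'(s)=\frac12+\frac16(\sin\vartheta+\cos\vartheta)$, so $H$ is admissible. Also $H''(s)=(\cos\vartheta-\sin\vartheta)/(6s)$. By periodicity in $\vartheta$, there is an absolute constant $c>0$ such that, for every $P>0$, each of $[0,P]$ and $[-P,0]$ contains an interval of length $cP$ on which $H''\geq c/P$. Cutting it into $m+1$ equal parts gives bends of at least $c^3P/(8(m+1)^2)$.

Lemma \ref{lem:core} therefore yields (\ref{res}) with $g(k)=(1+\log_2k)^2$. The proof of Theorem \ref{thm:net} uses only (\ref{res}) and admissibility. So the self-confidence $\frac12-\frac16\sin\ln|s|$ gives gain $O(\log^2D)$ on all strongly connected digraphs. By Theorem \ref{thm:poly}, the constant self-confidence $\frac12$ gives gain at least of order $\sqrt D$ on paths.

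\medskip
\noindent{\bf Example 2.} For $H(s)=s/2$, Algorithm (\ref{alg}) is the Krasnosel'skii--Mann iteration of $S$. Its dimension-free residual bound is of order $k^{-1/2}$ \cite{csv}, and the bound of \cite{bcp} for persistent errors of size $\rho$ adds a term of order $\rho\sqrt k$. The rate $k^{-1/2}$ is attained by the predecessor map with $D>k$ and $x(0)=(1,0,\dots,0)^T$, for which the residual is $\max_l\binom kl2^{-k}$.

With (\ref{sine}), the two terms become $O(k^{-1}\log^2k)$ and $O(\rho\log^2k)$ for every aggregation map. This includes every dynamic programming operator
$$
S_i(x)=\max_{a}\Big(r_i^a+\sum_jp^a_{ij}x_j\Big)
$$
with finitely many actions and stochastic rows that has a fixed point. Halpern's iteration attains the undisturbed rate $1/k$ for all nonexpansive maps with a fixed point \cite{sabach}, but it stores the initial state and counts the steps. Algorithm (\ref{alg}) does neither.

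\section{Conclusions}

We studied the gain from bounded disturbances to neighbor disagreement in synchronous networks with a fixed graph. With prescribed weights, averaging, maximizing and their max--min combinations all have at least polynomial gain on paths. A self-confidence that depends on the measured lag reduces the gain to nearly logarithmic order on all strongly connected digraphs, with no knowledge of the disturbances or of the network. Among static rules, the attainable orders are exactly those that pass the series test (\ref{test}). The price of not knowing the diameter is thus slightly more than a factor $\sqrt{\log\log D}$.

Our constants are large and we have not tried to optimize them. The necessity proof uses the Lipschitz property, and we do not know whether a discontinuous memoryless rule can attain $O(\log D)$ without any prior information. Switching graphs and delayed measurements also remain to be treated.

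\end{document}
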